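\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Representing piecewise linear functions using\\ symmetric ReLU networks of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Basu represent $\max\{x_1,\ldots,x_N\}$ by ReLU networks in which all neurons of an orbit share their weights. We determine what this restriction costs, for every permutation group and every choice of allowed orbits that includes those of the input and the output.

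Let $f$ be a continuous, positively homogeneous, piecewise linear function whose pieces have integer coefficients with polynomially many bits. We prove that the following quantities are polynomially related: the least size of a symmetric ReLU network that equals $f$ on all of $\R^N$, and the least size of a symmetric Boolean threshold circuit, with the same allowed orbits, that evaluates $f$ at integer points with polynomially many bits. When size is unrestricted, we show that a continuous piecewise linear function has an exact symmetric representation if and only if it respects the associated color refinement.

As a consequence, invariant graph networks of fixed order and polynomial size compute the maximum weight of a matching exactly, for all real edge weights. For the assignment problem, neurons indexed by entries, rows and columns suffice. For functions of sets, every unconstrained network with rational weights has an exactly equivalent Deep Sets network that is only polynomially larger.
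\end{abstract}

\section{Introduction}

Write
\[
  \rho(t):=\max\{0,t\}.
\]
A {\em ReLU network} applies affine maps and coordinatewise copies of $\rho$ in turn, starting and ending with an affine map. The functions obtained in this way are exactly the continuous piecewise linear (CPWL) functions with finitely many pieces~\cite{ABMM18}. The number of hidden layers needed for them is governed by $\MAX_N(x)=\max\{x_1,\ldots,x_N\}$. Two hidden layers were shown to suffice for $N=5$ in~\cite{BBH26}, for further small values of $N$ by Rue\ss{} et al.~\cite{RAB26} and by Wang and Basu~\cite{WB26}, and then for all $N$ by Brunck et al.~\cite{BHR26}; see also~\cite{Zim26}.

The identities in~\cite{RAB26,WB26} are sums over orbits of the symmetric group $\Sigma_N$. Thus the network itself is symmetric, and not only the function that it computes. Any network for an invariant function can be made symmetric by averaging, but one neuron may then turn into $N!$ neurons. The symmetric architectures used in practice, such as Deep Sets~\cite{ZKR17}, exchangeable matrix networks~\cite{HGLR18} and invariant graph networks~\cite{MBSL19}, allow only small orbits. This raises two questions. Which functions have an exact representation with prescribed orbits? How many neurons does such a representation need?

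We answer the first question completely (Theorem~\ref{thm:refinement}). We answer the second up to a polynomial, in terms of the symmetric Boolean circuits studied in finite model theory (Theorems~\ref{thm:main} and~\ref{thm:converse}). The definitions are as follows. Throughout, $N\ge2$, $[N]=\{1,\ldots,N\}$, and $G$ is a subgroup of $\Sigma_N$.

\begin{definition}\label{def:network}
An {\em index set} is a finite set $\Omega$ with an action of $G$ that contains $[N]$, with its given action, and a fixed point $*\notin[N]$.

An {\em $\Omega$-network} is a ReLU network on $\R^N$ in which every hidden layer is indexed by a disjoint union of copies of orbits of $\Omega$, the outputs are fixed by $G$, and every affine map commutes with $G$. Its weights are real numbers.

An {\em $\Omega$-circuit} is defined in the same way, with $\rho$ replaced by the step function $\mathbf 1_{t>0}$ and with integer weights and biases. Its inputs are bits indexed by copies of $[N]$, and its outputs are gates fixed by $G$.

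The {\em size} of a network or circuit is the least integer $s\ge1$ such that it has at most $s$ hidden neurons or gates, and all weights and biases have absolute value at most $2^s$.
\end{definition}

For example, Deep Sets networks on $n$ points use the orbits $[n]$ and $\{*\}$ of $\Sigma_n$. Invariant graph networks of order $k$ also use the orbits of $[n]^k$.

We call a neuron or gate {\em global} if it is fixed by $G$. Any ordinary network or Boolean circuit can be run on global values. Since $t=\rho(t)-\rho(-t)$, values can be carried from one layer to the next. Sums over orbits, absolute values, and the minimum or maximum of two values are available as well. A circuit reads or writes an integer $u$ with $|u|<2^b$ as the binary expansion of $u+2^b$.

\begin{definition}\label{def:height}
Let $B\ge0$ be an integer. A CPWL function $f:\R^N\to\R$ has {\em height at most $B$} if each of its pieces has the form $x\mapsto\ip{g}{x}$ with $g\in\Z^N$ and $\|g\|_\infty\le2^B$.
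\end{definition}

The function $\MAX_N$ has height $0$, and so does the support function of any polytope with vertices in $\{0,1\}^N$. Constant terms and rational coefficients are treated in Remark~\ref{rem:affine}.

In~\cite{RAB26,WB26}, symmetry is used to pass to the sorted chamber $\{y: y_1\ge\cdots\ge y_N\}$. We need this passage to be carried out by the network, using only the smallest orbits. The iteration below is a relative of Michelot's algorithm for projecting onto a simplex~\cite{Mic86}.

\begin{lemma}\label{lem:sort}
For every index set $\Omega$, there is an $\Omega$-network of size $N^{O(1)}$, with rational weights and no biases, whose outputs are the coordinates $y_1\ge\cdots\ge y_N$ of $x$ in sorted order.
\end{lemma}

\begin{proof}
Consider numbers $z_1\ge\cdots\ge z_n$ and put $F(\tau)=\sum_i\rho(z_i-\tau)$. Define
\[
 \tau_n=\frac1n\sum_i z_i,\qquad \tau_k=\tau_{k+1}+\frac1kF(\tau_{k+1})\quad(k=n-1,\ldots,1).
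\]
We claim that $z_k\le\tau_k\le z_1$. This holds for $k=n$. If it holds for $k+1$, then only the first $k$ terms of $F(\tau_{k+1})$ can be nonzero. Hence $\tau_k=\frac1k\sum_{i\le k}\max\{z_i,\tau_{k+1}\}$, which lies in $[z_k,z_1]$. In particular, $\tau_1=z_1$.

Suppose that $y_1,\ldots,y_{j-1}$ have been computed. We obtain $y_j$ by applying the iteration to $y_j,\ldots,y_N$. The sum of these numbers is $\sum_a x_a-\sum_{l<j}y_l$, and their function $F$ is
\[
 F(\tau)=\sum_{a\in[N]}\rho(x_a-\tau)-\sum_{l<j}\rho(y_l-\tau).
\]
Each of the $O(N^2)$ steps therefore needs $O(N)$ neurons, all of them global or indexed by $[N]$.
\end{proof}

\subsection{The approach in Frank and Tardos~\cite{FT87}}

Frank and Tardos replace a vector $y$ by an integer vector with polynomially many bits that lies on the same side of every hyperplane with small integer coefficients. They approximate the direction of $y$ by simultaneous Diophantine approximation, remove the part that has been explained, and repeat on the remainder at most $N$ times. A function of small height is linear on the cells of these hyperplanes, so its behavior at $y$ can be read off from its values at integer points. Reductions of this kind also underlie transfer theorems between Boolean computation and computation over the reals with addition and comparisons~\cite{FK00}.

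Such algorithms branch on comparisons and distinguish the coordinates from one another. A symmetric ReLU network can do neither: all its intermediate values are continuous, and it must treat equivalent coordinates alike.

\subsection{Our approach}

We represent a bit $\beta$ by the number $\lambda\beta$, where the scale $\lambda$ is the norm of the current remainder. Such a bit can only control quantities of size about $\lambda$. We therefore write $f(x)$ as a telescoping sum with one term for each scale. Rounding to bits fails on a thin set of inputs. We run polynomially many copies with different rounding offsets and take their median.

Symmetry is preserved by dividing the work. The lattice computations are performed by global neurons on the sorted vector $y$. For a general group $G$, the vector $y$ does not determine $f(x)$, so each integer vector found in the sorted chamber is sent back to the original coordinates, where the symmetric circuit evaluates $f$ on it. This can be done continuously and without breaking ties, because the integer vector separates two coordinates only when the gap between them is visible at the current scale.

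\subsection{Comparison of this paper to earlier work}

Invariant networks can {\em approximate} the continuous functions that respect the corresponding Weisfeiler--Leman test~\cite{AL21,GR22}. Exact representation with ReLU is more delicate. A single round of piecewise linear pooling cannot even separate multisets of real numbers, whether it pools over points~\cite{AGA23} or over tuples smaller than the multiset~\cite{RD25}. Theorem~\ref{thm:refinement} shows that enough layers remove this obstruction, with no need for larger orbits.

Grohe~\cite{Gro23} characterizes the Boolean queries computed by graph neural networks of polynomial size and bounded depth. Anderson and Dawar~\cite{AD17} show that uniform symmetric threshold circuits of polynomial size capture fixed-point logic with counting. The recent preprint~\cite{Cost26} also studies the cost of permutation symmetry in neural networks, and uses bit extraction to simulate circuits on encoded inputs. Our concern is equality at every real input. Polynomial-size exact networks for particular optimization problems, without a symmetry requirement, were constructed by Hertrich and Sering~\cite{HS23}.

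The Diophantine step below is that of~\cite{FT87}, and the choice of offsets follows Adleman's sampling argument~\cite{Adl78}. We claim no priority for the special case in which $G$ is trivial. The contribution is that exact simulation is possible inside any prescribed pattern of weight sharing.

\section{An exact representation from a symmetric circuit}\label{sec:main}

In this section, $\poly$ denotes a quantity bounded by $(N+B)^{O(1)}$, with an absolute constant in the exponent. Put
\[
 \varepsilon=\frac1{N2^{B+3}},\qquad Q=2^{N^2}\varepsilon^{-N},\qquad K=Q/\varepsilon,\qquad b=\lceil N\log_2K\rceil .
\]
Thus $b=O(N^2(N+B))$.

\begin{theorem}[From circuits to networks]\label{thm:main}
Let $\Omega$ be an index set and let $f:\R^N\to\R$ have height at most $B$. Suppose that an $\Omega$-circuit of size $s$ computes $f(u)$ for all $u\in\Z^N$ with $\|u\|_\infty<2^b$. Then there is an $\Omega$-network of size $s\cdot(N+B)^{O(1)}$, with rational weights, that equals $f$ on all of $\R^N$.
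\end{theorem}

We use two classical algorithms, together with the fact that polynomial-time algorithms have Boolean circuits of polynomial size.
\begin{itemize}
\item Given $z\in\Q^N$, one can find in polynomial time an integer $1\le q\le Q$ and a vector $v\in\Z^N$ with $\|qz-v\|_\infty\le\varepsilon$~\cite{LLL82}.
\item Given a system of linear equations with integer data, one can find in polynomial time an integer solution, if there is one, and a basis of the lattice of integer solutions of the homogeneous system~\cite{KB79}.
\end{itemize}

\subsection{Bits at a variable scale}

A bit $\beta\in\{0,1\}$ is {\em held at scale $\lambda$} if the network has the values $\lambda$ and $\lambda\beta$, where $\lambda\ge0$ is global. An integer is held at scale $\lambda$ if its bits are. Put $M=4N^2$.

\begin{lemma}\label{lem:bits}
The following operations are performed correctly, for every $\lambda>0$, by networks without biases.
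\begin{enumerate}[label=(\alph*)]
\item Evaluate an $\Omega$-circuit on bits held at scale $\lambda$. This takes two neurons for each gate, with the same orbit as the gate, and global neurons that carry $\lambda$.
\item Pass from a bit held at scale $\lambda$ to the same bit held at scale $\lambda'$, provided that $0\le\lambda'\le c\lambda$ for a given constant $c$.
\item Multiply a real number $t$ with $|t|\le\lambda$ by an $\ell$-bit integer held at scale $\lambda$.
\item Given $\lambda$ and $\lambda\xi$, where $0\le\xi<2^\ell$ and the fractional part of $\xi$ is at least $1/M$, produce $\lfloor\xi\rfloor$ at scale $\lambda$.
\end{enumerate}
The networks in (c) and (d) have size polynomial in $\ell$ and $N$.
\end{lemma}

\begin{proof}
For (a), the argument $t$ of a gate is an integer, so $\lambda\mathbf 1_{t>0}=\rho(\lambda t)-\rho(\lambda t-\lambda)$. Here $\lambda t$ is a linear function of $\lambda$ and the scaled input bits of the gate. For (b), we have $\lambda'\beta=\min\{\lambda',c\lambda\beta\}$. For (c), apply
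\[
 \beta t=\rho(t-\lambda+\lambda\beta)-\rho(-t-\lambda+\lambda\beta)
\]
to each bit and take the appropriate linear combination. For (d), perform for $j=\ell-1,\ldots,0$ the steps
\[
 \beta_j=\min\{1,M\rho(\xi-2^j)\},\qquad \xi\leftarrow\xi-2^j\beta_j ,
\]
with both sides multiplied by $\lambda$. At each step $\xi-2^j$ is negative or at least $1/M$. So $\beta_j$ is the correct binary digit, and the fractional part of $\xi$ is unchanged.
\end{proof}

\subsection{Integer vectors that follow the input}

Let $\HH=\{a\in\Z^N:\|a\|_\infty\le2^{B+1}\}$. Note that $\|a\|_1\le1/(4\varepsilon)$ for $a\in\HH$.

Given $i\le N$ integer vectors $u_1,\ldots,u_i$ with $\|u_j\|_\infty<2^b$, let $W_i$ be their span. A fixed polynomial-time algorithm computes from them an $N\times N$ integer matrix $A_i$ whose rows generate the lattice $\Z^N\cap W_i^\perp$. Zero rows are allowed, and $A_0=I$. The pseudoinverse $A_i^+$ is rational and computable in polynomial time, and $A_i^+A_i$ is the orthogonal projection onto $W_i^\perp$.

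Fix an integer $C=2^{\poly}$ that bounds the operator norms of all such matrices $A_i$ and $A_i^+$, between any two of the norms $\ell_1,\ell_2,\ell_\infty$. Fix an integer $P=\poly$ with $2C^22^{-P}\le\varepsilon/Q$.

Let $y\in\R^N$, and let $\theta\in\{0,\frac1M,\ldots,\frac{M-1}M\}^N$ be a vector of {\em offsets}. Put $u_0=0$, and write
\[
 r_i=A_iy,\qquad \lambda_i=\|r_i\|_1 .
\]
For $i=1,2,\ldots$, stop if $\lambda_{i-1}=0$, and otherwise perform {\em round $i$}:
\begin{enumerate}
\item For $j\in[N]$, put $\xi_j=2^P\bigl((r_{i-1})_j/\lambda_{i-1}+1\bigr)+\theta_i$ and $\tilde r_j=2^{-P}\lfloor\xi_j\rfloor-1$.
\item Put $\nu=\|A_{i-1}^+\tilde r\|_\infty$ and $z=A_{i-1}^+\tilde r/\nu$. Find $1\le q\le Q$ and $v_i\in\Z^N$ with $\|qz-v_i\|_\infty\le\varepsilon$.
\item Put $u_i=Ku_{i-1}+v_i$.
\end{enumerate}

\begin{lemma}\label{lem:rounds}
The procedure is well defined. It stops after $m\le N$ rounds, and $y\in W_m$. For $1\le i\le m$:
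\begin{enumerate}[label=(\alph*)]
\item $\|u_i\|_\infty<K^i\le2^b$, and $\lambda_i\le C^2\lambda_j$ for $0\le j\le i$;
\item if $a\in\HH$ and $\ip{a}{u_i}\ne0$, then $\ip{a}{y}$ has the sign of $\ip{a}{u_i}$, and $|\ip ay|\ge\lambda_{i-1}/(4C^3Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider round $i$, and assume that the vectors from earlier rounds are linearly independent and satisfy the bound in (a). Let $y'$ be the projection of $y$ onto $W_{i-1}^\perp$, and write $\lambda=\lambda_{i-1}>0$. We have $\|\tilde r-r_{i-1}/\lambda\|_\infty\le2^{-P}$. Hence
\[
 \|A_{i-1}^+\tilde r-y'/\lambda\|_\infty\le C2^{-P},\qquad\text{while}\qquad \|y'/\lambda\|_\infty\ge1/C .
\]
It follows that $\nu\ge1/(2C)$, and that $w=y'/(\lambda\nu)$ satisfies $\|z-w\|_\infty\le\varepsilon/Q$. Therefore
\begin{equation}\label{eq:approx}
 \|qw-v_i\|_\infty\le2\varepsilon .
\end{equation}
Since $\|w\|_2\ge1/2>2\varepsilon\sqrt N$, this gives $\ip{w}{v_i}>0$. As $w\perp W_{i-1}$, neither $v_i$ nor $u_i$ lies in $W_{i-1}$. So there are at most $N$ rounds, and the stopping condition $A_my=0$ means that $y\in W_m$.

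We have $\|v_i\|_\infty\le2Q\le K-1$, which gives $\|u_i\|_\infty\le K^i-1$. The Euclidean distance $d_i$ from $y$ to $W_i$ is nonincreasing in $i$, and $d_i/C\le\lambda_i\le Cd_i$. This proves (a).

For (b), let $j\le i$ be the first index with $\ip a{u_j}\ne0$. Then $a\perp W_{j-1}$ and $\ip a{u_j}=\ip a{v_j}$. Since $|\ip a{v_l}|\le K/2$ for every $l$, the integers $\ip a{u_j},\ldots,\ip a{u_i}$ all have the same sign. Take $q,w,\nu$ from round $j$. By~\eqref{eq:approx}, $q\ip aw$ is within $1/2$ of the nonzero integer $\ip a{v_j}$. So $\ip aw$ has the same sign, and $|\ip aw|\ge1/(2Q)$. Finally, $\ip ay=\lambda_{j-1}\nu\ip aw$. Its absolute value is at least $\lambda_{j-1}/(4CQ)\ge\lambda_{i-1}/(4C^3Q)$.
\end{proof}

Call $\theta$ {\em safe} for $y$ if, in every round, every $\xi_j$ has fractional part at least $1/M$.

\begin{lemma}\label{lem:offsets}
There is a list of $R=\poly$ offset vectors, with $R$ odd, such that for every $y\in\R^N$ more than half of the list is safe for $y$.
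\end{lemma}

\begin{proof}
Fix $y$ and choose $\theta$ uniformly at random. Given $\theta_1,\ldots,\theta_{i-1}$, each coordinate $j$ rules out one value of $\theta_i$. So $\theta$ is unsafe with probability at most $N^2/M=1/4$. By Hoeffding's inequality, at least half of $R$ independent choices are unsafe with probability at most $e^{-R/8}$.

We now bound the number of different behaviors of $y$. Suppose that $A_{i-1}$ is known. The signs of the coordinates of $A_{i-1}y$ decide whether the procedure stops, and they express $\lambda_{i-1}$ as an integer linear form in $y$. For an integer $0\le k\le M2^{P+2}$, the inequality $\xi_j\ge k/M$ reads
\[
 M2^P\bigl((r_{i-1})_j+\lambda_{i-1}\bigr)+(M\theta_i-k)\lambda_{i-1}\ge0 .
\]
These inequalities determine safety in round $i$, and they determine $u_i$ and $A_i$. All linear forms that occur have integer coefficients bounded by some $C'=2^{\poly}$. By induction on $i$, the set of safe offsets depends only on the signs at $y$ of the $h=(2C'+1)^N$ forms with such coefficients. There are at most $(2h+1)^N=2^{\poly}$ sign patterns of $h$ linear forms on $\R^N$. A union bound completes the proof.
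\end{proof}

\subsection{The network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each offset vector $\theta$ we construct an $\Omega$-network that outputs $f(x)$ whenever $\theta$ is safe for the sorted vector $y$ of $x$. The median of the outputs over the list of Lemma~\ref{lem:offsets} is then $f(x)$ for every $x$. It is computed by a sorting network on global neurons.

\medskip\noindent{\em A telescoping formula.}
Fix $x$ and a safe $\theta$, and run the procedure on $y$. Choose $\sigma\in\Sigma_N$ with $x_a=y_{\sigma(a)}$ for all $a$. This permutation is used only in the analysis. Put
\[
 \varphi(u)=f(u_{\sigma(1)},\ldots,u_{\sigma(N)}).
\]
Then $\varphi$ has height at most $B$, and $\varphi(y)=f(x)$.

The difference of any two gradients of $\varphi$ lies in $\HH$. By continuity, $\varphi$ agrees with a single piece on the closure of each full-dimensional cell of the arrangement $\{a^\perp:0\ne a\in\HH\}$. Choose such a closed cell that contains $y$. By Lemma~\ref{lem:rounds}(b), it also contains $u_1,\ldots,u_m$. So there is $g\in\Z^N$ with
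\[
 \varphi(y)=\ip gy,\qquad \varphi(u_j)=\ip g{u_j}\quad(1\le j\le m).
\]
In particular, for each $i\le m$ the system $\ip{g'}{u_j}=\varphi(u_j)$, $j\le i$, has an integer solution $g'$. Let $g_i$ be the solution returned by a fixed polynomial-time algorithm, and put $g_0=0$. The vector $g_i$ need not be a gradient of $\varphi$. We use it because finding a gradient could require breaking ties between coordinates.

The vector $g_i-g_{i-1}$ and the rows of $A_i$ lie in $\Z^N\cap W_{i-1}^\perp$. Hence we can compute an integer vector $h_i$ and an integer matrix $T_i$ with
\[
 g_i-g_{i-1}=A_{i-1}^{\mathsf T}h_i,\qquad A_i=T_iA_{i-1}.
\]
Both are obtained in polynomial time from the list $(u_j,\varphi(u_j))_{j\le i}$, which has $\poly$ bits. So their lengths are bounded by one polynomial, independently of $i$. Since $y\in W_m$ and $g_m-g\perp W_m$, we have
\begin{equation}\label{eq:telescope}
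 f(x)=\ip{g_m}{y}=\sum_{i=1}^m\ip{h_i}{r_{i-1}},\qquad r_0=y,\qquad r_i=T_ir_{i-1}.
\end{equation}

\medskip\noindent{\em One stage of the network.}
The network computes $y$ by Lemma~\ref{lem:sort}, and then has $N$ stages. It carries $x$ and $y$ throughout. Stage $i$ receives the global real vector $r_{i-1}$ and, if $i>1$, the list $(u_j,\varphi(u_j))_{j<i}$ held at scale $\lambda_{i-2}$. It computes $\lambda=\lambda_{i-1}=\|r_{i-1}\|_1$. Suppose first that $i\le m$, so that $\lambda>0$.

By Lemmas~\ref{lem:rounds}(a) and~\ref{lem:bits}(b), the list can be moved to scale $\lambda$. Each $\lambda\xi_j$ is a linear function of $r_{i-1}$ and $\lambda$, and $0\le\xi_j<2^{P+2}$. As $\theta$ is safe, Lemma~\ref{lem:bits}(d) produces the integers $\lfloor\xi_j\rfloor$. A global circuit then produces $u=u_i$, held at scale $\lambda$.

Next we return $u$ to the original coordinates. Write $u[k]$ for its $k$th entry. Fix a bit position, and let $\beta_k$ be the bit of $u[k]$ in that position. For $a\in[N]$ and $1\le k<N$, put
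\[
 J_{a,k}=4C^3Q\,\rho(x_a-y_{k+1}).
\]
We claim that
\begin{equation}\label{eq:broadcast}
 \lambda\beta_{\sigma(a)}=\lambda\beta_N+\sum_{k=1}^{N-1}\Bigl(\min\{\lambda\beta_k,J_{a,k}\}-\min\{\lambda\beta_{k+1},J_{a,k}\}\Bigr).
\end{equation}
If $u[k]=u[k+1]$, then the $k$th summand is zero, whatever the value of $J_{a,k}$. Otherwise, Lemma~\ref{lem:rounds}(b), applied to $e_k-e_{k+1}\in\HH$, gives $y_k-y_{k+1}\ge\lambda/(4C^3Q)$. In this case $J_{a,k}\ge\lambda$ when $\sigma(a)\le k$, and $J_{a,k}=0$ when $\sigma(a)>k$. In both cases the summand equals $\lambda(\beta_k-\beta_{k+1})\mathbf 1_{\sigma(a)\le k}$, and~\eqref{eq:broadcast} follows.

The right side of~\eqref{eq:broadcast} is the same function of $x_a$ and of global values for every $a$. So it is computed by neurons indexed by copies of $[N]$, with shared weights. We now apply the given $\Omega$-circuit by Lemma~\ref{lem:bits}(a). Since $\|u\|_\infty<2^b$, it returns $\varphi(u_i)$ at scale $\lambda$, on global neurons.

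A global circuit computes $h_i$ and $T_i$. The entries of $r_{i-1}$ have absolute value at most $\lambda$, so Lemma~\ref{lem:bits}(c) gives the real numbers $\ip{h_i}{r_{i-1}}$ and $r_i=T_ir_{i-1}$ exactly. The first is added to the output, and the second is passed to stage $i+1$.

If $i>m$, then $r_{i-1}=0$ and $\lambda=0$. The earlier bits and the numbers $J_{a,k}$ are nonnegative, and they enter the stage only through minima with zero. There are no biases, so the stage adds zero and passes on zeros. By~\eqref{eq:telescope}, the output is $f(x)$.

\medskip\noindent{\em Size.}
The complete network contains $RN$ simulations of the given circuit, each with $O(s)$ neurons and layers. The other operations use $\poly$ neurons, and $\poly$ values are carried across each layer. All weights are rational and bounded by $2^{O(s)+\poly}$. Every orbit of neurons is a copy of an orbit of the circuit, of an orbit of $[N]$, or of $\{*\}$.
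\end{proof}

\begin{remark}[Constant terms and denominators]\label{rem:affine}
For any CPWL function $f$, the function $\hat f(x,t)=|t|f(x/|t|)$ extends to a positively homogeneous CPWL function on $\R^{N+1}$. To see this, write $f$ as a difference of two maxima of affine functions and multiply the constant terms by $|t|$. Let $G$ fix the new coordinate. If $D\hat f$ has height at most $B$ for a positive integer $D$, then Theorem~\ref{thm:main} applies to $D\hat f$. Setting $t=1$ and dividing by $D$ gives a network for $f$.
\end{remark}

\section{A symmetric circuit from an exact representation}

The converse is a standard finite-precision argument. We include it to check that it needs no new orbits.

\begin{theorem}[From networks to circuits]\label{thm:converse}
Suppose that an $\Omega$-network of size $s$, with real weights, computes a function $f$ with $f(\Z^N)\subseteq\Z$. Then for every $b\ge1$ there is an $\Omega$-circuit of size $(s+N+b)^{O(1)}$ that computes $f(u)$ for all $u\in\Z^N$ with $\|u\|_\infty<2^b$.
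\end{theorem}

\begin{proof}
The network has at most $s$ hidden layers, its weights are bounded by $2^s$, and $\rho$ is $1$-Lipschitz. Round all weights and biases to $(s+N+b)^{O(1)}$ binary places. For a suitable polynomial, this changes the output by less than $1/2$ on the given inputs. Equal weights stay equal, so the rounded network is an $\Omega$-network. All its values are dyadic numbers of polynomial length.

Consider one layer, with weight matrix $W$, and suppose that the bits of the preceding layer are available. For each neuron $v$, each value $w$ occurring in $W$, each bit position $j$, and each $0\le c\le s+N$, introduce a gate that tests whether
\[
 \#\{v': W_{vv'}=w\text{ and bit $j$ of $v'$ is $1$}\}>c .
\]
These gates form copies of the orbits of the layer. They are wired symmetrically, because $W_{gv,gv'}=W_{vv'}$ for $g\in G$. The value of $v$ is computed from its own gates by an ordinary circuit of polynomial size, and the same circuit serves all $v$ in one orbit. At the end, a global circuit rounds the output to the nearest integer.
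\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:converse} give the equivalence stated in the abstract. For a function of height at most $B$, each of the two least sizes is bounded by a polynomial in the other, $N$ and $B$. The polynomial does not depend on $G$ or $\Omega$.

\section{An exact representation for every function respecting color refinement}

We now drop all bounds on size and height. For $x\in\R^N$, put $x_\omega=0$ for $\omega\in\Omega\setminus[N]$, and define {\em colors}
\[
 c_0^x(\omega)=(G\omega,x_\omega),\qquad
 c^x_{r+1}(\omega)=\Bigl(c^x_r(\omega),\ \{\!\{\,(G(\omega,\omega'),c^x_r(\omega')):\omega'\in\Omega\,\}\!\}\Bigr).
\]
Here $G\omega$ and $G(\omega,\omega')$ are orbits, and double braces denote a multiset. Write $x\sim x'$ if $c_r^x(*)=c_r^{x'}(*)$ for all $r$. When $\Omega$ consists of tuples of vertices of a weighted graph, this is a form of the Weisfeiler--Leman test.

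Equivalent vectors have the same sorted vector. Moreover, applying any function $\psi:\R\to\R$ to all coordinates preserves $\sim$, because the new colors are functions of the old ones.

\begin{theorem}[Exact expressive power]\label{thm:refinement}
A CPWL function $f:\R^N\to\R$ is computed by an $\Omega$-network if and only if $f(x)=f(x')$ whenever $x\sim x'$.
\end{theorem}

\begin{lemma}\label{lem:factor}
Let $Z:\R^n\to\R^p$ and $h:\R^n\to\R$ be positively homogeneous and CPWL. If $h$ is constant on the fibers of $Z$, then $h=\Psi\circ Z$ for a CPWL function $\Psi:\R^p\to\R$.
\end{lemma}

\begin{proof}
Cover $\R^n$ by finitely many full-dimensional polyhedral cones $S$ on which $Z$ and $h$ are linear. On each $S$, the kernel of $Z$ is contained in that of $h$. So the function induced by $h$ on the image of $Z$ is linear on each cone $Z(S)$. Choose a complete simplicial fan in $\R^p$ such that each $Z(S)$ is a union of its cones. Use the induced function on the rays that lie in the image of $Z$, use zero on the other rays, and extend linearly on each cone.
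\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refinement}]
Between two given copies of orbits, the weight from $\omega'$ to $\omega$ depends only on $G(\omega,\omega')$. By induction, in each copy of an orbit in layer $r$, the value at $\omega$ is a function of $c_r^x(\omega)$. This proves necessity.

For sufficiency, first consider the finite set $X=\{0,\ldots,N-1\}^N$. Encode $u\in X$ by any bits $\beta_{a,k}$, $1\le k<N$, with $u_a=\sum_k\beta_{a,k}$. Only finitely many colors occur on $X$ in each round. The assertion that $\omega$ has a given color is a conjunction of exact counts of input bits or of colors from the previous round. So an $\Omega$-circuit can compute the indicators of all colors for any fixed number of rounds. Since $X$ is finite, there is an $\Omega$-circuit $I$ with $I(u)=I(u')$ if and only if $u\sim u'$.

Now let $x\in\R^N$. Compute its sorted vector $y$ and the gaps $\delta_k=y_k-y_{k+1}$. Sort the gaps as $\gamma_1\ge\cdots\ge\gamma_{N-1}$, and put $\gamma_N=0$ and $\mu_j=\gamma_j-\gamma_{j+1}$. For $1\le j<N$, define $x^{(j)}\in X$ by
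\[
 x^{(j)}_a=\#\{k:\delta_k>\gamma_{j+1}\text{ and }x_a>y_{k+1}\}.
\]
The indicator of the condition in braces, held at scale $\mu_j$, is
\[
 \min\{\mu_j,\ \rho(\delta_k-\gamma_{j+1}),\ \rho(x_a-y_{k+1})\}.
\]
Indeed, if the condition holds, then $x_a-y_{k+1}\ge\delta_k\ge\gamma_j$, and both of the last two entries are at least $\mu_j$. By Lemmas~\ref{lem:sort} and~\ref{lem:bits}(a), an $\Omega$-network without biases computes
\[
 z(x)=\bigl(y,\ \mu_1I(x^{(1)}),\ \ldots,\ \mu_{N-1}I(x^{(N-1)})\bigr)
\]
at every $x$. When $\mu_j=0$, the $j$th simulation has only zero inputs and returns zero, as required.

The vector $x^{(j)}$ is obtained from $x$ by applying to all coordinates a function $\psi_j$ that depends only on $y$. Hence $x\sim x'$ implies $z(x)=z(x')$. Conversely, suppose that $z(x)=z(x')$. If $y$ is constant, then $x=x'$. Otherwise, let $j$ be the last index with $\gamma_j>0$. Then $\mu_j>0$, so $x^{(j)}\sim x'^{(j)}$. As $\psi_j$ is injective on the entries of $y$, applying its inverse gives $x\sim x'$.

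Suppose that $f$ respects $\sim$. Since $\sim$ is preserved by scaling, the function $\hat f$ of Remark~\ref{rem:affine} is constant on the fibers of $(x,t)\mapsto(z(x),t)$. For $t=0$ this follows by continuity. Lemma~\ref{lem:factor} gives $f(x)=\Psi(z(x),1)$. By~\cite{ABMM18}, $\Psi$ is computed by an ordinary ReLU network, which we run on global neurons.
\end{proof}

\section{Exact polynomial-size representations for sets and graphs}

We use one elementary circuit. Suppose that each element of an orbit holds an integer key. The $j$th largest key is the largest $T$ such that at least $j$ keys are at least $T$. Its bits can be found one at a time: each element compares its key with a global trial value, and a global gate counts the results. So a symmetric circuit of polynomial size writes the sorted list of keys on global gates, using only that orbit and $\{*\}$.

\begin{theorem}[Sets]\label{thm:sets}
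Let $f:(\R^d)^n\to\R$ be invariant under permutations of the $n$ points. Suppose that $f$ is computed by an unconstrained ReLU network whose weights and biases are rational numbers of total bit length $s$. Then $f$ is computed exactly by a Deep Sets network of size $(s+n+d)^{O(1)}$.
\end{theorem}

\begin{proof}
Multiplying the biases by $|t|$ gives a network for $\hat f$. If $D$ is the product of all denominators, then $D\hat f$ has height $O(s)$. On integer inputs, regard the bits of each point as one key and sort the points. This does not change the value of $D\hat f$, which a global circuit of polynomial size can now evaluate. Apply Theorem~\ref{thm:main} and Remark~\ref{rem:affine}.
\end{proof}

\begin{theorem}[Assignments]\label{thm:assignment}
Let $G=\Sigma_n\times\Sigma_n$ act on $n\times n$ matrices, and let $\Omega$ consist of the entries, the rows, the columns and $*$. The function
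\[
 x\longmapsto\max_{\pi\in\Sigma_n}\sum_{i=1}^n x_{i\pi(i)}
\]
is computed on all of $\R^{n\times n}$ by an $\Omega$-network of size $n^{O(1)}$.
\end{theorem}

\begin{proof}
The function has height $0$, so it suffices to give an $\Omega$-circuit of polynomial size for integer inputs. We use the reduction of linear programs by color refinement~\cite{GKMS14}.

Start with one class of rows and one class of columns. Classify the entries by their value, row class and column class. Split the rows according to the number of entries of each class that they contain, do the same for the columns, and repeat. The partitions are stable after at most $2n$ rounds. In each round, the class of an element is described by a key of polynomial length. We sort these keys and rename each class by the number of smaller keys, which keeps the names short. Thus an $\Omega$-circuit of polynomial size finds the stable partitions. It can write the sizes of all classes on global gates, together with the value $x_E$, the row class and the column class of each entry class $E$.

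By Birkhoff's theorem, we must maximize a linear function over the doubly stochastic matrices. Let $t_E$ be the total mass of such a matrix on $E$. These numbers are nonnegative. Their sum over the entry classes in a row class or column class is the size of that class, and the objective value is $\sum_Ex_Et_E$. Conversely, given numbers $t_E$ satisfying these constraints, spread each $t_E$ evenly over $E$. By stability, all rows in one class have the same sum, which must be $1$. The same holds for columns. So the optimum is the value of a linear program whose data are on global gates, and a global circuit of polynomial size solves it.
\end{proof}

For graphs, let $\Sigma_n$ act on the edges of the complete graph $K_n$. A network or circuit has {\em order $k$} if its index set consists of the edges, $[n]^k$ and $*$. We use two results on fixed-point logic with counting (FPC), in which weights are encoded in binary over an ordered set of bit positions.
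\begin{itemize}
\item Every FPC formula translates into symmetric threshold circuits of polynomial size; see~\cite{AD17}. The gates are indexed by a subformula, stages of the fixed-point iterations, and an assignment to the variables. With the bit positions fixed, these circuits have an order $k$ that depends only on the formula.
\item Optimization of a rational linear function over the matching polytope of a graph is definable in FPC~\cite{ADH15}.
\end{itemize}

\begin{theorem}[Graphs and matchings]\label{thm:graphs}
Let $f_n$ be CPWL functions of the edge weights of $K_n$, of height $n^{O(1)}$, whose values at integer weights are definable in FPC. Then there is a constant $k$ such that every $f_n$ is computed exactly by a ReLU network of order $k$ and size $n^{O(1)}$. In particular, this holds for
\[
 f_n(x)=\max\Bigl\{\sum_{e\in F}x_e: F\text{ is a matching in }K_n\Bigr\}.
\]
\end{theorem}

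\begin{proof}
The first result above gives circuits of order $k$ and polynomial size for weights with polynomially many bits. Apply Theorem~\ref{thm:main}. The matching function has height $0$, and it is definable by the second result.
\end{proof}

\begin{remark}[Comparison with linear programs]
Every symmetric extended formulation of the matching polytope has exponential size~\cite{Yan91}. Theorem~\ref{thm:graphs} shows that symmetry creates no such obstacle for ReLU networks computing its support function.
\end{remark}

\section{Conclusion}

Sharing weights along orbits, as in~\cite{RAB26,WB26}, restricts exact ReLU representation just as much as it restricts Boolean threshold circuits. Color refinement decides which functions can be represented. For functions of polynomial height, symmetric circuit size decides how many neurons are needed, up to a polynomial. The sorted chamber remains the main tool, even when the group is much smaller than $\Sigma_N$ and the function is not determined by its values on that chamber.

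Our results concern size and do not give small depth. The networks have polynomially many layers, and we do not settle whether $\MAX_N$ has networks of constant depth and polynomial size. The offsets in Lemma~\ref{lem:offsets} are found by random sampling, so Theorem~\ref{thm:main} does not provide a deterministic polynomial-time construction. Finally, our notion of size charges for the logarithm of the largest weight, and Theorem~\ref{thm:converse} gives no polynomial bound if that charge is dropped.

\begin{thebibliography}{ABMM18}

\bibitem[ABMM18]{ABMM18}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
In {\em ICLR}, 2018.

\bibitem[AD17]{AD17}
M.~Anderson and A.~Dawar.
On symmetric circuits and fixed-point logics.
{\em Theory of Computing Systems}, 60:521--551, 2017.

\bibitem[ADH15]{ADH15}
M.~Anderson, A.~Dawar, and B.~Holm.
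Solving linear programs without breaking abstractions.
{\em Journal of the ACM}, 62(6), 2015.

\bibitem[Adl78]{Adl78}
L.~Adleman.
Two theorems on random polynomial time.
In {\em FOCS}, 1978.

\bibitem[AGA$^+$23]{AGA23}
T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
In {\em NeurIPS}, 2023.

\bibitem[AL21]{AL21}
W.~Azizian and M.~Lelarge.
Expressive power of invariant and equivariant graph neural networks.
In {\em ICLR}, 2021.

\bibitem[BBH$^+$26]{BBH26}
E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and A.~Yehudayoff.
Better neural network expressivity: subdividing the simplex, 2026.

\bibitem[BHR$^+$26]{BHR26}
F.~Brunck, C.~Hertrich, K.~Rue\ss, J.~Stade, and A.~Yehudayoff.
Two ReLU layers is all you need.
arXiv:2610.28587, 2026.

\bibitem[Cost26]{Cost26}
The cost of symmetry: universality and hardness for permutation-invariant neural networks.
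arXiv:2612.30403, 2026.

\bibitem[FK00]{FK00}
H.~Fournier and P.~Koiran.
Lower bounds are not easier over the reals: inside PH.
In {\em ICALP}, 2000.

\bibitem[FT87]{FT87}
A.~Frank and \'E.~Tardos.
An application of simultaneous Diophantine approximation in combinatorial optimization.
{\em Combinatorica}, 7:49--65, 1987.

\bibitem[GKMS14]{GKMS14}
M.~Grohe, K.~Kersting, M.~Mladenov, and E.~Selman.
Dimension reduction via colour refinement.
In {\em ESA}, 2014.

\bibitem[GR22]{GR22}
F.~Geerts and J.~Reutter.
Expressiveness and approximation properties of graph neural networks.
In {\em ICLR}, 2022.

\bibitem[Gro23]{Gro23}
M.~Grohe.
The descriptive complexity of graph neural networks.
In {\em LICS}, 2023.

\bibitem[HGLR18]{HGLR18}
J.~Hartford, D.~Graham, K.~Leyton-Brown, and S.~Ravanbakhsh.
Deep models of interactions across sets.
In {\em ICML}, 2018.

\bibitem[HS23]{HS23}
C.~Hertrich and L.~Sering.
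ReLU neural networks of polynomial size for exact maximum flow computation.
In {\em IPCO}, 2023.

\bibitem[KB79]{KB79}
R.~Kannan and A.~Bachem.
Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix.
{\em SIAM Journal on Computing}, 8:499--507, 1979.

\bibitem[LLL82]{LLL82}
A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz.
Factoring polynomials with rational coefficients.
{\em Mathematische Annalen}, 261:515--534, 1982.

\bibitem[MBSL19]{MBSL19}
H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman.
Invariant and equivariant graph networks.
In {\em ICLR}, 2019.

\bibitem[Mic86]{Mic86}
C.~Michelot.
A finite algorithm for finding the projection of a point onto the canonical simplex of $\R^n$.
{\em Journal of Optimization Theory and Applications}, 50:195--200, 1986.

\bibitem[RAB$^+$26]{RAB26}
K.~Rue\ss, G.~Averkov, F.~Brunck, M.~Grillo, C.~Hertrich, G.~Loho, J.~Stade, M.~Stargalla, M.~Sun, and M.~Winter.
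Shallower ReLU network representations via exact linear algebra.
arXiv:2607.21651, 2026.

\bibitem[RD25]{RD25}
I.~Reshef and N.~Dym.
On the (non) injectivity of piecewise linear Janossy pooling.
arXiv:2505.20150, 2025.

\bibitem[WB26]{WB26}
Z.~Wang and A.~Basu.
Representing MAX functions using two-hidden-layer ReLU networks.
arXiv:2608.25221, 2026.

\bibitem[Yan91]{Yan91}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
{\em Journal of Computer and System Sciences}, 43:441--466, 1991.

\bibitem[Zim26]{Zim26}
J.~P. Zimmermann.
Two hidden layers suffice: the caterpillar net.
arXiv:2610.26795, 2026.

\bibitem[ZKR$^+$17]{ZKR17}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola.
Deep sets.
In {\em NeurIPS}, 2017.

\end{thebibliography}

\end{document}
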